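# CONFORMAL RETRIEVAL UNDER ARBITRARY PRESCHEDULED COVERAGE AUDITS WITH SEMI-BANDIT FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A retrieval system may have to meet its coverage target on many sets of queries at once, such as prefixes, rolling windows or groups in a known workload. We call each set an *audit* and ask how many additional documents are needed to pass all audits on every input. Optimal rates were known for prefix audits with full feedback. We treat every prescheduled family of $N$ audits over $T$ queries that includes the whole sequence, under semi-bandit feedback. Our cost results concern threshold policies and assume i.i.d. queries, continuous scores and a cost curve with quadratic curvature about the target. First, for every family, a policy that knows nothing about the distribution and sees only censored labels has excess cost within a constant factor of a fully informed policy. Second, the optimal excess cost lies between constant multiples of one convex program, evaluated at two scales whose ratio is $O(\sqrt{\log NT})$. The program inscribes a large ellipsoid in the cone defined by the audits, and its solution gives an efficient linear controller. This controller is optimal up to polylogarithmic factors for every family of intervals, for every family of constant-density sets, and in the worst case over every class of families closed under deleting queries. Up to such factors, constant-density groups of VC dimension $d$ cost $T^{d/(2d+1)}$ documents in the worst case. Windows of length $W$, audited at a stride $s$ dividing $W$ over $nW$ queries, cost $n\min\{n,W/s,W^{1/3}\}$.

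## 1 INTRODUCTION

Conformal retrieval returns a set of documents that should contain the correct one on a prescribed fraction of queries. Under semi-bandit feedback, the system learns which document was correct only if it returned that document (Ge et al., 2025). Anonymous (2026) enforces the coverage target on every prefix in this setting. Their method returns the whole pool when the miss budget is exhausted, and it trains the threshold on the outcome of the set originally proposed. Its average cost converges to that of the best fixed threshold.

Two questions remain. The first is the size of the unavoidable excess cost. Liu (2026) determines it for prefixes, but assumes that every label is revealed. The second is which sets of queries can be protected cheaply. Prefix coverage lets earlier hits compensate for a bad period, as the distribution-switch experiment of Anonymous (2026) shows. A service agreement may instead cover each day, each rolling month and each customer. Overlapping audits share misses, so a policy must manage many coupled budgets.

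We study both questions for an arbitrary family of audits fixed in advance. A sampler based on censored ranks realizes any requested miss probability exactly, with only logarithmic total squared error in the thresholds' population miss rates. This removes the learning problem. The remaining control problem has a geometric description. A policy can keep a reserve of unused misses, or it can suppress fluctuations in selected directions. An inscribed-ellipsoid program balances the two.

The cost statements below assume conditions (A1)–(A3) of Section 5. We make three contributions.

- We show that censored feedback and an unknown distribution change the optimal excess cost by at most a constant factor, uniformly over all audit schedules (Lemma 1 and Theorem 1).
- We bound the optimal cost on both sides by one convex program at two scales. Its controller is near-optimal for interval schedules, for dense schedules, and in a worst-case sense for all schedules (Theorems 2 and 3).
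- We derive rates, tight up to logarithms, for dense groups and rolling windows. In particular, windows audited after every query reach their long-run cost only after about $W^{4/3}$ queries (Section 6).

## 2 RELATED WORK

**Hard coverage constraints.** Liu (2026) is the closest work. For prefixes and full feedback, it proves optimal excess cost $\Theta(\log T)$ at a known horizon and $\Theta(T^{1/3})$ uniformly over horizons. We borrow its curvature condition, its cost decomposition, its separation of a controller from a rank sampler, and its idea of conditioning on feasible paths. Gui et al. (2026) study the cost of long-run coverage, and Bastani et al. (2022) obtain approximate coverage on overlapping groups. Our protection rule and counterfactual updates extend those of Anonymous (2026).

**Partial feedback and censoring.** Ge et al. (2025) obtain $\widetilde O(\sqrt T)$ regret for a coverage loss under semi-bandit feedback. Gollapudi et al. (2026) combine long-run coverage with $\widetilde O(T^{2/3})$ excess cost for thresholds under bandit feedback. Our sampler uses the predictive product formula of Berliner & Hill (1988). The underlying Beta representation is familiar from progressive censoring (Balakrishnan & Sandhu, 1995). What we add is a cumulative error bound for arbitrary adaptive requests.

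**Discrepancy and resource control.** Our controller is a form of randomized rounding with triangular error feedback (Chee et al., 2023), related to balancing walks (Alweiss et al., 2021; Harshaw et al., 2024). Theorem 3(c) is analogous to the approximation of hereditary discrepancy by a factorization norm (Matoušek et al., 2020). The exponent $1/3$ in our window bound also arises in stock-dependent pricing of reusable resources (Balseiro et al., 2023).

## 3 SETUP

### 3.1 Threshold sets and semi-bandit feedback

Query $Z_t$ has $K$ candidates with scores in $[0,1]$. One candidate $Y_t$ is correct, and its score is $S_t$. The set $C_t(\tau)$ contains the candidates with score at most $\tau$, except that $C_t(0)=\varnothing$. Thus $C_t(1)$ is the full pool. Returning a set reveals $Y_t$ if the set contains it, and otherwise reveals only a miss.

A *threshold policy* chooses its threshold from past observations and independent randomness, before seeing $Z_t$. Let $R_t$ be the returned set and define
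$$X_t=\mathbf 1\{Y_t\notin R_t\},\qquad x_t=\alpha-X_t,$$
where $\alpha\in(0,1)$ is the permitted miss fraction. Put $\delta=\min\{\alpha,1-\alpha\}/3$.

### 3.2 Audits and document cost

A *schedule* $\mathcal A$ is a family of $N$ nonempty subsets of $[T]=\{1,\dots,T\}$. It is known in advance and contains $[T]$. We identify an audit $A$ with its indicator vector $a$. A policy is *valid* if, for every input sequence and every realization of its randomness,
$$\sum_{t\in A}X_t\le\alpha|A|,\quad\text{equivalently}\quad\langle a,x\rangle\ge0,\qquad\text{for all }A\in\mathcal A.\tag{1}$$

For i.i.d. queries, let $m(\tau)$ and $g(\tau)$ be the miss probability and expected size of $C_t(\tau)$. The benchmark and the excess cost are
$$J^\star=\inf\{g(\tau):m(\tau)\le\alpha\},\qquad \mathcal R=\mathbb E\sum_{t=1}^T|R_t|-TJ^\star.$$
Let $\mathrm{OPT}(\mathcal A)$ be the infimum of $\mathcal R$ over valid threshold policies that *know the distribution and observe every past label*.

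## 4 METHOD

At each query, a controller requests a miss probability and a sampler converts it into a proposal $P_t$. A protection rule then decides whether to return that proposal. The controller and sampler use the proposal miss $\widetilde X_t=\mathbf 1\{Y_t\notin P_t\}$. We take $T\ge2$ when running the method.

### 4.1 Realizing a requested miss probability

The sampler stores the sorted correct-document scores $s_1\le\dots\le s_n$ from earlier proposal hits, together with $s_0=0$ and $s_{n+1}=1$. Each stored score carries a count $c_j$ of the proposal misses that occurred when it was the threshold. Define
$$r_i=\sum_{j=i}^n(1+c_j),\qquad \pi_j=\prod_{i=1}^j\frac{r_i}{r_i+1},\qquad \pi_0=1,\quad\pi_{n+1}=0.\tag{2}$$

Given a request $p_t\in[0,1]$, find $j$ with $\pi_j\le p_t\le\pi_{j-1}$. Draw $k\in\{j-1,j\}$ so that $\pi_k$ has mean $p_t$, and propose $P_t=C_t(\tau_t)$ with $\tau_t=s_k$. After a proposal hit, insert $S_t$ with count zero. After a proposal miss, increment $c_k$. Request $0$ always gives the full pool, and request $1$ always gives the empty set.

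### 4.2 Choosing the requests

Write $\|a\|_\Sigma=\sqrt{a^\top\Sigma a}$. For a scale $\gamma>0$, define
$$\Psi_\gamma(\mathcal A)=\min_{\substack{u\in[-1,1]^T\\0\prec\Sigma\preceq I}}\Big\{\langle\mathbf 1,u\rangle+\|u\|_2^2+\gamma^3\log\det\Sigma^{-1}\ :\ \langle a,u\rangle\ge\gamma\|a\|_\Sigma\ \text{ for all }a\in\mathcal A\Big\}.\tag{3}$$
The constraints say that the ellipsoid with center $u$ and shape $\gamma\Sigma^{1/2}$ lies in the cone (1). The three terms charge unused misses, planned departures from the target, and suppressed fluctuations. Each is nonnegative, since $\mathbf 1\in\mathcal A$. The program is convex in $(u,\Sigma^{1/2})$ and has compact sublevel sets.

Solve (3) at
$$\gamma_1=(3/\delta)\sqrt{\log(NT)}.$$
Put $\Omega=\Sigma^{-1}$ and $U=\{t:u_t<1\}$. Factor the inverse of the principal submatrix $\Omega_U$ as
$$(\Omega_U)^{-1}=LD^{-1}L^\top,$$
with $L$ unit lower triangular and $D$ diagonal. For $t\notin U$, request $p_t=0$. For $t\in U$, use
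$$z_t=\sum_{i\in U,\ i<t}L_{ti}\xi_i,\qquad p_t=\alpha-\delta u_t-\operatorname{clip}_{[-\delta,\delta]}(z_t),\qquad \xi_t=p_t-\widetilde X_t.\tag{4}$$
These requests lie in $[\alpha/3,1)$.

### 4.3 Protecting the audits

Set $H_t=1$ if some audit $A\ni t$ satisfies
$$1+\sum_{i\in A,\ i<t}X_i>\alpha|A|,\tag{5}$$
and set $H_t=0$ otherwise. Return the full pool when $H_t=1$, and return $P_t$ when $H_t=0$. A full-pool return reveals $Y_t$, so $\widetilde X_t$ is available in both cases. If the revealed document lies outside $P_t$, the sampler records a miss and discards its score.

**Per-query procedure.**

1. Compute $p_t$ and draw $P_t$ using (2).
2. Choose $R_t$ using (5), and recover $\widetilde X_t$.
3. Update the sampler, the error $\xi_t$ and the audit counts.

**Computation.** Preprocessing consists of one convex program of size polynomial in $N$ and $T$, which we take to be solved exactly, and one factorization. Each query takes $O(N+T)$ arithmetic operations. The only inputs are $\mathcal A$ and $\alpha$.

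## 5 THEORY

We first establish validity and the cost of censoring, and then analyze program (3).

### 5.1 Coverage and feedback

**Proposition 1 (Validity).** *Rule (5) is valid for every sequence of proposals. Under the updates of Section 4, protection does not change the proposals.*

The proof is in Appendix A.1.

**Stochastic conditions.** **(A1)** The pairs $(Z_t,Y_t)$ are i.i.d. **(A2)** The distribution of $S_t$ has no atoms. **(A3)** There are $\lambda,\kappa_-,\kappa_+>0$ such that every threshold satisfies
$$\kappa_-(\alpha-m(\tau))^2\le g(\tau)-J^\star-\lambda(\alpha-m(\tau))\le\kappa_+(\alpha-m(\tau))^2.\tag{6}$$

Condition (A3) holds when expected size is a decreasing $C^2$ function of miss probability with positive second derivative. For example, a uniform correct score and distractor scores with distribution function $\tau^2$ give $g(\tau)=\tau+(K-1)\tau^2$. Throughout, $c$ and $C$ are positive constants depending only on $\alpha,\lambda,\kappa_\pm$ and $K$.

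**Lemma 1 (Exact sampling under censoring).** *Assume (A1)–(A2), and let each request be a function of earlier proposal misses. Let $\mathcal G_t$ be generated by the sampler's chosen indices, outcomes and insertion positions through query $t$. Then*
$$\mathbb P(\widetilde X_t=1\mid\mathcal G_{t-1})=\mathbb E[m(\tau_t)\mid\mathcal G_{t-1}]=p_t,\qquad \sum_{t=1}^T\mathbb E(m(\tau_t)-p_t)^2\le4\log(T+1).$$

The proof is in Appendix A.2. The requests may vary arbitrarily, and no exploration rounds are needed.

Let $Q$ be the law of $T$ independent Bernoulli$(\alpha)$ misses, and put
$$\Gamma(\mathcal A)=-\log\mathbb E_Q\big[e^{-\langle\mathbf 1,x\rangle}\,\mathbf 1\{x\text{ satisfies (1)}\}\big].$$

**Theorem 1 (Censoring costs a constant factor).** *For every schedule there is a valid semi-bandit policy, depending only on $\mathcal A$ and $\alpha$, whose excess cost under (A1)–(A3) satisfies*
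$$c\,\Gamma(\mathcal A)\le\mathrm{OPT}(\mathcal A)\le\mathcal R\le C\,\Gamma(\mathcal A).$$
*Moreover, $\Gamma(\mathcal A)\ge c\log(T+1)$.*

The proof is in Appendix A.3. For prefix audits, the optimal $\Theta(\log T)$ cost of Liu (2026) is therefore attainable with semi-bandit feedback. In general, $\Gamma$ and this policy involve sums over exponentially many sequences. The next results replace them by (3).

### 5.2 Document cost and the inscribed ellipsoid

From now on, $\mathcal R(\mathcal A)$ denotes the excess cost of the method in Section 4. Put $\gamma_0=\delta/36$.

**Theorem 2 (Cost of an arbitrary schedule).** *Under (A1)–(A3), every schedule satisfies*
$$c\,\Psi_{\gamma_0}(\mathcal A)\le\mathrm{OPT}(\mathcal A)\le\mathcal R(\mathcal A)\le C\,\Psi_{\gamma_1}(\mathcal A).$$

The lower bound compares an arbitrary adaptive policy with a log-concave distribution, whose moments give a feasible ellipsoid (Appendix A.4). The upper bound uses the optimality conditions of (3) to show that the required feedback is small enough to realize with binary outcomes (Appendix A.5).

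We next compare the two scales. For nonempty $B\subseteq[T]$, let $\mathcal A|_B$ be the schedule on $|B|$ queries formed by the nonempty sets $A\cap B$.

**Theorem 3 (Near-optimality).** *Assume (A1)–(A3).*

*(a) If every audit is an interval, then*
$$\mathcal R(\mathcal A)\le C\log^3(NT)\,\Psi_{\gamma_0}(\mathcal A).$$

*(b) If every audit has at least $\beta T$ queries, then*
$$\mathcal R(\mathcal A)\le C\beta^{-1}\log^3(NT)\,\Psi_{\gamma_0}(\mathcal A).$$

*(c) For every schedule,*
$$\mathcal R(\mathcal A)\le C\log^4(NT)\max_B\mathrm{OPT}(\mathcal A|_B).$$

The proof is in Appendix A.6. In cases (a) and (b), with $\beta$ fixed, the program, the optimal cost and the method's cost agree up to logarithms on each individual schedule. Part (c) gives worst-case near-optimality over every class of schedules closed under deleting queries.

Some restriction in (a) and (b) is necessary. For $\alpha<1/2$, the audits $\{1,t\}$ with $t\ge2$ forbid all misses, so $\mathrm{OPT}\ge\lambda\alpha T$. Yet taking $u=e_1$ and shrinking $\Sigma$ to $1/T$ along $\mathbf 1$ gives $\Psi_{\gamma_0}=O(\log T)$.

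## 6 EXAMPLES

Assume (A1)–(A3). The notation $\widetilde O,\widetilde\Theta$ hides powers of $\log(NT)$ and dependence on fixed $\beta$ and $d$. The method of Section 4 attains all the upper bounds. Proofs are in Appendix A.7.

### 6.1 Overlapping groups

The Kolmogorov widths of a schedule are
$$\operatorname{wd}_r(\mathcal A)=\min_{\dim E\le r}\ \max_{a\in\mathcal A}\operatorname{dist}(a,E),$$
where $E$ is a linear subspace and distance is Euclidean.

**Corollary 1 (Dense groups).** *Suppose every audit has at least $\beta T$ queries.*

*(a) If the complement of each proper audit is also an audit, then*
$$\mathrm{OPT}(\mathcal A)=\widetilde\Theta\Big(\min_{r\ge0}\{r+\operatorname{wd}_r(\mathcal A)\}\Big).$$

*(b) If $\mathcal A$ has VC dimension at most $d\ge1$, then $\mathrm{OPT}(\mathcal A)=\widetilde O(T^{d/(2d+1)})$. For every $d$ and infinitely many $T$, some such schedule with $\beta=1/2$ has $\mathrm{OPT}(\mathcal A)\ge cT^{d/(2d+1)}$.*

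Every fixed VC dimension thus permits a polynomial improvement over a safety margin of order $\sqrt T$.

### 6.2 Rolling windows

**Corollary 2 (Windows with a stride).** *Let $T=nW$ and let $s$ divide $W$. Audit $[T]$ and every window $(t,t+W]\subseteq[T]$ whose start $t$ is a multiple of $s$. Then*
$$\mathrm{OPT}(\mathcal A)=\widetilde\Theta\big(n\min\{n,\ W/s,\ W^{1/3}\}\big).$$

Up to logarithms, auditing more often than once per $W^{2/3}$ queries adds no cost. For $s=1$, the excess cost per query grows as $T/W^2$ until $T\approx W^{4/3}$ and then stays at $W^{-2/3}$.

## 7 CONCLUSION

Under (A1)–(A3), semi-bandit feedback changes the cost of hard coverage by only a constant factor, whatever the audit schedule. A convex program bounds that cost on both sides. Combined with counterfactual protection, it gives one method that is near-optimal for all interval schedules and all dense schedules. Validity holds on every input, but our cost analysis needs stationarity and audits known in advance. Groups revealed online remain open, as does an efficient policy that is near-optimal on every individual schedule.

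## REFERENCES

R. Alweiss, Y. P. Liu and M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.

Anonymous. Counterfactual updates for conformal retrieval with semi-bandit feedback. Under review, 2026.

N. Balakrishnan and R. A. Sandhu. A simple simulational algorithm for generating progressive Type-II censored samples. *The American Statistician*, 1995.

K. Ball. Volumes of sections of cubes and related problems. *Geometric Aspects of Functional Analysis*, 1989.

S. R. Balseiro, W. Ma and W. Zhang. Dynamic pricing for reusable resources: The power of two prices. arXiv:2308.13822, 2023.

O. Bastani, V. Gupta, C. Jung, G. Noarov, R. Ramalingam and A. Roth. Practical adversarial multivalid conformal prediction. *NeurIPS*, 2022.

L. M. Berliner and B. M. Hill. Bayesian nonparametric survival analysis. *JASA*, 1988.

J. Chee, Y. Cai, V. Kuleshov and C. De Sa. QuIP: 2-bit quantization of large language models with guarantees. *NeurIPS*, 2023.

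H. Ge, H. Bastani and O. Bastani. Stochastic online conformal prediction with semi-bandit feedback. *ICML*, 2025.

S. Gollapudi, K. Kollias, K. Munagala and A. Sinop. Efficient online conformal selection with limited feedback. arXiv:2605.14953, 2026.

Y. Gui, R. F. Barber and C. Ma. The cost of enforcing long-run coverage: A phase transition in online conformal prediction. arXiv:2611.21542, 2026.

C. Harshaw, F. Sävje, D. Spielman and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*, 2024.

D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.

M. Liu. The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646, 2026.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

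J. Matoušek, A. Nikolov and K. Talwar. Factorization norms and hereditary discrepancy. *IMRN*, 2020.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.

## A PROOFS OF COVERAGE AND COST GUARANTEES

Besides standard inequalities, we use four published facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F2)** A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is at most $1/\sigma$ (Lovász & Vempala, 2007). Its mean absolute value is therefore at least $\sigma/4$.
- **(F3)** Every central section of the unit cube of codimension $r$ has volume at most $2^{r/2}$ (Ball, 1989). By symmetry and (F1), parallel sections are no larger.
- **(F4)** A family of VC dimension $d$ on $T$ points has a Hamming cover of radius $\varepsilon T$ and size $O_d(\varepsilon^{-d})$ (Haussler, 1995).

### A.1 Proof of Proposition 1

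An audit's miss count can increase only when $H_t=0$. In that case, every audit containing $t$ has room for another miss, so (1) holds. The controller and sampler receive $\widetilde X_t$, together with $S_t$ when $\widetilde X_t=0$. These data do not depend on $H_t$. By induction, neither do the proposals. □

### A.2 Proof of Lemma 1

We find the conditional law of the stored thresholds and then charge their variance to an entropy potential.

**Conditional law.** Put $v_j=m(s_j)$. By (A2), the variables $m(S_t)$ are independent and uniform. Almost surely, $1=v_0>v_1>\dots>v_{n+1}=0$, and index $k$ misses exactly when $m(S_t)<v_k$.

We claim that, given $\mathcal G_{t-1}$, the vector $(v_1,\dots,v_n)$ has density proportional to $\prod_jv_j^{c_j}$ on the ordered simplex. The index $k$ is drawn using only $\mathcal G_{t-1}$ and fresh randomness, so observing it does not change this law. A miss multiplies the density by $v_k$. A hit at a specified insertion position adds a coordinate with constant density between its neighbors. Both updates preserve the claim.

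Substitute $v_j=b_1\cdots b_j$. The Jacobian is $\prod_ib_i^{n-i}$, so the density becomes proportional to $\prod_ib_i^{r_i-1}$ on $(0,1)^n$. The $b_i$ are therefore independent Beta$(r_i,1)$ variables, and $\mathbb E[v_j\mid\mathcal G_{t-1}]=\pi_j$. This proves the two identities in the lemma.

**One-step error.** Condition on $\mathcal G_{t-1}$. The gap $\Delta_j=v_{j-1}-v_j$ has mean $\bar\Delta_j=\pi_{j-1}-\pi_j$. For $j\le n$, we have $\bar\Delta_j=\pi_{j-1}/(r_j+1)$ and $\operatorname{Var}(b_j)\le(r_j+1)^{-2}$. Hence
$$\operatorname{Var}(v_j)=\mathbb E[b_j^2]\operatorname{Var}(v_{j-1})+\pi_{j-1}^2\operatorname{Var}(b_j)\le\operatorname{Var}(v_{j-1})+\bar\Delta_j^2.$$
Thus $\operatorname{Var}(v_j)\le\sum_{i\le j}\bar\Delta_i^2$, which also holds for the constant $v_{n+1}$.

If the sampler chooses its larger index $j$ with probability $\theta$, then $\operatorname{Var}(\pi_k)=\theta(1-\theta)\bar\Delta_j^2\le\theta\bar\Delta_j^2$. Add the two variances, remove the conditioning, and apply Jensen's inequality:
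$$\mathbb E(v_k-p_t)^2\le2\,\mathbb E\sum_{i\le k}\bar\Delta_i^2\le2\,\mathbb E\sum_{i\le k}\Delta_i^2.\tag{7}$$

**Potential.** Let $\Phi=-\sum_{i=1}^{n+1}\Delta_i\log\Delta_i$. It starts at zero and never exceeds $\log(T+1)$. Given the stored scores and $k$, each gap $i\le k$ is split with probability $\Delta_i$, at a uniform location. Such a split increases $\Phi$ on average by
$$\Delta_i\int_0^1[-y\log y-(1-y)\log(1-y)]\,dy=\Delta_i/2.$$
A miss leaves $\Phi$ unchanged. The right side of (7) is therefore four times the expected increase of $\Phi$. Summing over queries proves the lemma. □

### A.3 Proof of Theorem 1

For a valid threshold policy, let $w_t$ be $\alpha$ minus the miss probability of its threshold at query $t$. This is the conditional mean of $x_t$ given the past and that threshold. The left inequality in (6) gives
$$\mathcal R\ge\lambda\,\mathbb E\langle\mathbf 1,x\rangle+\kappa_-\,\mathbb E\sum_tw_t^2,\tag{8}$$
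and both terms are nonnegative. For the sampler, Lemma 1 and the right inequality give
$$\mathbb E\sum_t|P_t|-TJ^\star\le\lambda\,\mathbb E\sum_t(\alpha-p_t)+\kappa_+\,\mathbb E\sum_t(\alpha-p_t)^2+4\kappa_+\log(T+1).\tag{9}$$

By the Gibbs variational formula, $\Gamma$ is the minimum of $\mathbb E_\mu\langle\mathbf 1,x\rangle+\mathrm{KL}(\mu\|Q)$ over laws $\mu$ supported on (1). Bernoulli relative entropy satisfies
$$2w^2\le\mathrm{kl}(\alpha-w\,\|\,\alpha)\le \frac{w^2}{\alpha(1-\alpha)}.$$
By the chain rule and Jensen's inequality, a policy's miss law has $\mathrm{KL}(\mu\|Q)\le C\,\mathbb E\sum_tw_t^2$. Thus (8) yields $\mathrm{OPT}\ge c\Gamma$.

For the upper bound, request the successive conditional miss probabilities of the minimizing law and return every proposal. Requests $0$ and $1$ force their outcomes. On every input, the miss sequence therefore stays in the support of that law, so the policy is valid. Under (A1)–(A2), Lemma 1 shows that it has exactly that law. Equation (9) and the chain rule give $\mathcal R\le C\Gamma+C\log(T+1)$.

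Finally, $\langle\mathbf 1,x\rangle$ takes unit-spaced values, each with $Q$-probability at most $C/\sqrt T$, and it is nonnegative on (1). The all-miss sequence violates (1). Hence $e^{-\Gamma}\le\min\{C/\sqrt T,\,1-\alpha^T\}$. This gives $\Gamma\ge c\log(T+1)$ and absorbs the logarithmic term. □

### A.4 Proof of the lower bound in Theorem 2

This argument holds for every $T\ge1$.

**A convex terminal cost.** Let $\mathcal V$ be the set of points of $[\alpha-1,\alpha]^T$ satisfying (1). Let $\rho(x)$ be the $\ell_1$ distance from $x$ to $\mathcal V$, and put
$$V(x)=\langle\mathbf 1,x\rangle+2\rho(x).$$
This function is convex and $3$-Lipschitz in each coordinate. Since $\mathbf 1\in\mathcal A$, it satisfies $V\ge\rho\ge0$.

Let $\eta$ be the uniform law on $[-\delta,\delta]$. Define $V_T=V$ and
$$V_{t-1}(x_1,\dots,x_{t-1})=-\log\int e^{-V_t(x_1,\dots,x_{t-1},y)}\,d\eta(y).$$
Every $V_t$ is convex by (F1), and remains $3$-Lipschitz in each coordinate.

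**Comparison with binary outcomes.** Let $f$ be convex and $3$-Lipschitz, and let $\chi\in\{\alpha-1,\alpha\}$ have mean $w$. We claim that
$$-\log\int e^{-f}d\eta\le\mathbb Ef(\chi)+27w^2/\delta^2.\tag{10}$$

If $|w|\le\delta/3$, consider the law with density $1+3wy/\delta^2$ relative to $\eta$. Its mean is $w$. Its relative entropy is at most its chi-squared divergence, which is $3w^2/\delta^2$. Its expectation of $f$ is at most $\mathbb Ef(\chi)$, because $f$ lies below its chord on $[\alpha-1,\alpha]$. The Gibbs formula now gives (10). If $|w|>\delta/3$, the left side is at most $\max_{[\alpha-1,\alpha]}f\le\mathbb Ef(\chi)+3$, which also gives (10).

Apply (10) conditionally at each query of a valid policy and telescope. Since $\rho(x)=0$ on its outcomes,
$$V_0\le\mathbb E\langle\mathbf 1,x\rangle+\frac{27}{\delta^2}\,\mathbb E\sum_tw_t^2.$$
By (8), $V_0\le C\cdot\mathrm{OPT}$.

**The center of the ellipsoid.** Let $\zeta$ have the log-concave law $\nu\propto e^{-V}\eta^{\otimes T}$, with mean $\mu$ and covariance $\Xi\succ0$. Writing $\mathcal D=\mathrm{KL}(\nu\|\eta^{\otimes T})$, we have
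$$V_0=\mathbb EV(\zeta)+\mathcal D.$$
The coordinatewise relative entropies sum to at most $\mathcal D$, so Pinsker's inequality gives $\|\mu\|_2^2\le2\delta^2\mathcal D$.

Choose measurably an $\ell_1$-nearest point $\zeta'\in\mathcal V$ to $\zeta$. Put $b_t=\mathbb E|\zeta'_t-\zeta_t|\in[0,1]$ and $u=(\mu+2b)/3\in[-1,1]^T$. Then $\|b\|_2^2\le\langle\mathbf 1,b\rangle=\mathbb E\rho(\zeta)\le\mathbb EV(\zeta)$, and so
$$\langle\mathbf 1,u\rangle=\tfrac13\mathbb EV(\zeta),\qquad \|u\|_2^2\le V_0.$$
Because $\langle a,\zeta'\rangle\ge0$, the negative part of $\langle a,\zeta\rangle$ has expectation at most $\langle a,b\rangle$. With (F1) and (F2), this yields
$$3\langle a,u\rangle\ge\mathbb E|\langle a,\zeta\rangle|\ge\tfrac14\|a\|_\Xi.\tag{11}$$

**The shape of the ellipsoid.** Put $\sigma_*^2=\delta^2/(\pi e)$. Let $\sigma_1^2,\dots,\sigma_r^2$ be the eigenvalues of $\Xi$ below $\sigma_*^2$, and project onto the span of their eigenvectors. By (F3), the projection of $\eta^{\otimes T}$ has density at most $(2\delta^2)^{-r/2}$. The projection of $\nu$ has differential entropy at most $\frac12\sum_{i\le r}\log(2\pi e\sigma_i^2)$. Data processing gives
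$$\mathcal D\ge\tfrac12\sum_{i\le r}\log(\sigma_*^2/\sigma_i^2).$$

Obtain $\Sigma$ from $\Xi/\sigma_*^2$ by capping its eigenvalues at one. Then $\log\det\Sigma^{-1}\le2\mathcal D$ and $\Xi\succeq\sigma_*^2\Sigma$. Since $\sigma_*/12\ge\gamma_0$, equation (11) makes $(u,\Sigma)$ feasible at scale $\gamma_0$. Its objective is at most $2V_0$. Hence $\Psi_{\gamma_0}\le C\cdot\mathrm{OPT}$. □

### A.5 Proof of the upper bound in Theorem 2

The method is a valid threshold policy, so $\mathrm{OPT}\le\mathcal R(\mathcal A)$. Write $\gamma=\gamma_1>2$ and let $(u,\Sigma)$ be the optimizer.

**The precision matrix has a small diagonal on $U$.** The audit constraints are strictly feasible, so they have Lagrange multipliers $y_a\ge0$. For $t\in U$, the coordinate $u_t$ can be increased. Optimality of the Lagrangian therefore gives
$$\sum_{a:\,a_t=1}y_a\le1+2u_t\le3.\tag{12}$$

The matrix $\Sigma$ minimizes $\gamma\sum_ay_a\|a\|_\Sigma-\gamma^3\log\det\Sigma$ over $0\prec\Sigma\preceq I$. The gradient there is $-\gamma^3\Lambda$, where
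$$\Lambda=\Omega-G,\qquad G=\frac1{2\gamma^2}\sum_a\frac{y_a\,aa^\top}{\|a\|_\Sigma}.$$
The feasible directions $-vv^\top$ show that $\Lambda\succeq0$. The direction $I-\Sigma$ gives $\operatorname{tr}\Lambda(I-\Sigma)\le0$, and hence $\Lambda(I-\Sigma)=0$. If $\Pi$ projects onto $\ker(I-\Sigma)$, then
$$\Lambda=\Pi\Lambda\Pi\preceq\Pi\Omega\Pi=\Pi.$$
Thus $\Omega\preceq I+G$.

Suppose $U$ is nonempty, since otherwise (13) below is vacuous. Let $M=\max_{t\in U}\Omega_{tt}\ge1$. If $a_t=1$ and $t\in U$, Cauchy–Schwarz gives $1\le\|a\|_\Sigma^2\,\Omega_{tt}$. Combining this with (12), we obtain
$$M\le1+\frac{3\sqrt M}{2\gamma^2}.$$
It follows that $\sqrt M\le2$, and then that $M\le1+3/\gamma^2\le2$.

**Bounds on the feedback.** We have $D=L^\top\Omega_UL\succeq L^\top L$ and $\Omega_U=L^{-\top}DL^{-1}$. Therefore
$$1\le\|Le_t\|_2^2\le D_{tt}\le\Omega_{tt}\le M,\qquad LL^\top\preceq M(\Omega_U)^{-1}\preceq MI.$$
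Restricting the maximum in $\|a\|_\Sigma^2=\max_v(2\langle a,v\rangle-v^\top\Omega v)$ to vectors supported on $U$ gives $a_U^\top(\Omega_U)^{-1}a_U\le\|a\|_\Sigma^2$. Eigenvalue interlacing and $\Omega\succeq I$ give $\det D=\det\Omega_U\le\det\Omega$. Since $y-1\le2\log y$ on $[1,2]$, we conclude that
$$\|(L-I)^\top e_t\|_2^2\le\frac3{\gamma^2},\qquad \|L^\top a_U\|_2^2\le2\|a\|_\Sigma^2,\qquad \|L-I\|_F^2\le2\log\det\Omega.\tag{13}$$

**The proposals rarely fail an audit.** By Lemma 1, the $\xi_t$ are martingale differences, each in a predictable interval of length one. Let $\mathcal B$ be the event that some $|z_t|>\delta$, or that some audit has $\langle a_U,L\xi\rangle<-\delta\gamma\|a\|_\Sigma$. The Azuma–Hoeffding inequality and (13) give
$$\mathbb P(\mathcal B)\le(2T+N)e^{-2\delta^2\gamma^2/3}=(2T+N)(NT)^{-6}\le1/T.$$
Outside $\mathcal B$, the vector $\widetilde x=\alpha\mathbf 1-\widetilde X$ satisfies $\widetilde x_U=\delta u_U+L\xi$. Off $U$, it satisfies $\widetilde x_t=\alpha\ge\delta u_t$. Hence, outside $\mathcal B$, every audit has
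$$\langle a,\widetilde x\rangle\ge\delta\langle a,u\rangle-\delta\gamma\|a\|_\Sigma\ge0.$$

**Cost of protection.** Every returned miss is a proposal miss. Thus $H_t=\widetilde X_t=1$ implies that the proposals fail an audit, and so implies $\mathcal B$. The trigger $H_t$ is determined by earlier proposal misses. For $t\in U$, Lemma 1 and $p_t\ge\alpha/3$ give $\mathbb P(H_t=1)\le3/(\alpha T)$. For $t\notin U$, the proposal is already the full pool. Protection therefore adds at most $3K/\alpha$ documents in expectation.

**Cost of proposals.** We have $\mathbb Ez_t=0$ and $\sum_t\mathbb Ez_t^2\le\|L-I\|_F^2$. Clipping changes $z_t$ by at most $z_t^2/\delta$. Also $|[T]\setminus U|\le\|u\|_2^2$ and $\sum_{t\in U}u_t\le\langle\mathbf 1,u\rangle$. Substituting (4) into (9), using (13), and adding protection gives
$$\mathcal R(\mathcal A)\le C\big(\langle\mathbf 1,u\rangle+\|u\|_2^2+\log\det\Omega+\log T\big).$$

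To absorb the last term, put $\sigma=\|\mathbf 1\|_\Sigma$. Then $\langle\mathbf 1,u\rangle\ge\sigma$ and $\sigma^2\ge T\det\Sigma$. Hence $\Psi_\gamma\ge\sigma-2\log\sigma+\log T\ge\log T$. □

### A.6 Proof of Theorem 3

Write $\gamma=\gamma_1$. By Theorem 2, it suffices to construct an inexpensive feasible point at scale $\gamma$. We use the inequality
$$\det(I+G_1+G_2)\le\det(I+G_1)\det(I+G_2)\qquad(G_1,G_2\succeq0).\tag{14}$$

For (a) and (b), let $(u,\Sigma)$ attain $\Psi=\Psi_{\gamma_0}$, and put $h=\gamma/\gamma_0$. The vector $hu$ has the required margins but may leave the box. Define
$$\omega_t=h|u_t|\,\mathbf 1\{h|u_t|>1/2\},\qquad\text{so that}\quad\|\omega\|_1\le2h^2\Psi.$$

We will find a set $F$ and a vector $u'\in[-1,1]^T$, equal to one on $F$, such that
$$\langle a,u'\rangle\ge h\langle a,u\rangle\quad\text{whenever }A\not\subseteq F.\tag{15}$$
Given these, define $\Sigma'$ by adding $\gamma^2$ to the diagonal entries of $\Sigma^{-1}$ indexed by $F$. The audits in (15) are satisfied because $\Sigma'\preceq\Sigma$. For $A\subseteq F$, we have $\gamma\|a\|_{\Sigma'}\le\sqrt{|A|}\le\langle a,u'\rangle$. By (14),
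$$\Psi_\gamma\le\langle\mathbf 1,u'\rangle+\|u'\|_2^2+h^3\Psi+\gamma^3|F|\log(1+\gamma^2).\tag{16}$$

**(a) Intervals.** Let $F$ be the union of all intervals $J\subseteq[T]$ with $|J|\le4\sum_{t\in J}\omega_t$. It contains the support of $\omega$. A minimal subcover covers each point at most twice, so $|F|\le8\|\omega\|_1$. Set $u'=1$ on $F$ and $u'=hu$ elsewhere.

Suppose $A\not\subseteq F$. Each maximal interval $J$ of $A\cap F$ has a neighbor outside $F$. Adding that neighbor shows that $|J|+1>4\sum_{t\in J}\omega_t$, and hence $|J|\ge2\sum_{t\in J}\omega_t$. Therefore
$$\langle a,u'-hu\rangle\ge\tfrac12|A\cap F|-\langle a,\omega\rangle\ge0.$$
This proves (15). The quantities $\langle\mathbf 1,u'\rangle$, $\|u'\|_2^2$ and $|F|$ are all at most $Ch^2\Psi$. Equation (16) gives $\Psi_\gamma\le C\gamma^6\Psi$.

**(b) Dense audits.** Put $\theta=\|\omega\|_1/(\beta T)$. If $\theta\le1/2$, take $F=\varnothing$ and $u'_t=hu_t\mathbf 1\{\omega_t=0\}+\theta$. Then (15) holds because $\theta|A|\ge\|\omega\|_1$. If $\theta>1/2$, take $F=[T]$ and $u'=\mathbf 1$, noting that $T\le2\|\omega\|_1/\beta$. In both cases, (16) gives $\Psi_\gamma\le C\gamma^6\Psi/\beta$.

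**(c) General audits.** Let $\bar\Psi=\max_B\Psi_{\gamma_0}(\mathcal A|_B)$, and now put $h=\lceil4\gamma/\gamma_0\rceil$. Start with $B_1=[T]$. For $j=1,\dots,h$, solve the program for $\mathcal A|_{B_j}$ at scale $\gamma_0$. Denote its center, extended by zero, by $u^j$, and its precision matrix by $\Omega^j$. If $B_j$ is empty, take $u^j=0$. Remove the coordinates with $|u^j_t|>1/h$ to obtain $B_{j+1}$.

Put $B=B_{h+1}$ and $F=[T]\setminus B$. Then $|F|\le h^3\bar\Psi$. Each coordinate exceeds $1/h$ in absolute value in at most one solution, so $\|\sum_ju^j\|_\infty\le2$. Define
$$u'=\tfrac14\sum_ju^j+\tfrac12\mathbf 1_F,\qquad \bar\Omega=I_B+\sum_j(\Omega^j_B-I_B),\qquad (\Sigma')^{-1}=\bar\Omega\oplus4\gamma^2I_F.$$
Since $\bar\Omega\succeq\Omega^j_B$, the restriction inequality from Appendix A.5 gives $\langle a,u^j\rangle\ge\gamma_0\|a_B\|_{\bar\Omega^{-1}}$ for every $j$. Thus
$$\langle a,u'\rangle\ge\gamma\|a_B\|_{\bar\Omega^{-1}}+\tfrac12|A\cap F|\ge\gamma\|a\|_{\Sigma'}.$$
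By (14), the objective of $(u',\Sigma')$ is at most
$$C\big(h^2\bar\Psi+\gamma^3h\bar\Psi+\gamma^3|F|\log\gamma\big)\le C\gamma^7\bar\Psi.$$
Applying Appendix A.4 to every restricted schedule completes the proof. □

### A.7 Proofs of Corollaries 1 and 2

We pass between ellipsoids and subspaces in two ways.

For lower bounds, let $(u,\Sigma)$ attain $\Psi=\Psi_{\gamma_0}$. Let $E$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue below $1/e$. Then
$$r:=\dim E\le C\Psi,\qquad \operatorname{dist}(a,E)\le\sqrt e\,\|a\|_\Sigma\le C\langle a,u\rangle.\tag{17}$$

For upper bounds, take any subspace $E$, with orthogonal projection $\Pi_E$. The matrix $\Sigma=I-(1-1/T)\Pi_E$ satisfies
$$\log\det\Sigma^{-1}=\dim E\cdot\log T,\qquad \|a\|_\Sigma\le\operatorname{dist}(a,E)+1.\tag{18}$$
If all audits have size at least $k$ and distance at most $\varrho$ from $E$, the constant center $u_t=\min\{1,(\varrho+1)/k\}$ is feasible. When this minimum equals one, feasibility follows from $\|a\|_\Sigma\le|A|$. Hence
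$$\Psi\le2T(\varrho+1)/k+\dim E\cdot\log T.\tag{19}$$
Theorems 2 and 3 convert the following bounds on $\Psi$ into the corollaries.

**Corollary 1(a).** The upper bound is (19). Closure under complements gives $\langle a,u\rangle\le\langle\mathbf 1,u\rangle\le\Psi$, so (17) gives the lower bound.

**Corollary 1(b).** Apply (F4) with $\varepsilon=T^{-1/(2d+1)}$, and let $E$ be the span of the cover. Both $\dim E$ and $\varrho=\sqrt{\varepsilon T}$ are $O_d(T^{d/(2d+1)})$. Equation (19) gives the upper bound.

For the lower bound, take a prime $q\ge5$ and assign $q^{d+1}$ queries to each point of $\mathbb F_q^d$. Thus $T=q^{2d+1}$. Audit $[T]$ and the complement of every affine hyperplane. A shattered set is affinely independent and lies in a hyperplane, so the VC dimension is at most $d$.

For a uniformly random hyperplane, write its audit as $a=(1-1/q)\mathbf 1-b$. Then $\mathbb Eb=0$ and $\|b\|_2^2=q^{2d}(1-1/q)$. The affine group is 2-transitive, so $\mathbb Ebb^\top$ is a multiple of a projection of rank $q^d-1$.

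If $r+1>(q^d-1)/2$, equation (17) already gives $\Psi\ge cq^d$. Otherwise, $E'=E+\mathbb R\mathbf 1$ satisfies $\mathbb E\|\Pi_{E'}b\|_2^2\le\|b\|_2^2/2$. Then
$$C\Psi\ge\mathbb E\operatorname{dist}(a,E)\ge\frac{\mathbb E\operatorname{dist}(b,E')^2}{\|b\|_2}\ge\frac{\|b\|_2}2\ge cq^d.\qquad\square$$

**Corollary 2, upper bounds.** Partition $[T]$ into consecutive cells, and let $E$ consist of the vectors constant on each cell. A window cuts at most two cells. A cut cell of length $\ell$ contributes at most $\ell/4$ to its squared distance from $E$. In (19), cells of length $s$ give $\widetilde O(nW/s)$. Cells of length $\lceil W^{2/3}\rceil$, with a possibly shorter last cell, give $\widetilde O(nW^{1/3})$.

For the remaining bound, put $\phi^*=\min\{\phi,W-\phi\}$ and
$$f(\phi)=\tfrac12\min\{\phi^*/n,\sqrt{\phi^*/n}\},\qquad u_{iW+\phi}=i\big(f(\phi)-f(\phi-1)\big)+\frac1{2W}$$
for $0\le i<n$ and $1\le\phi\le W$. The first term of $u_{iW+\phi}$ has absolute value at most $1/2$ and square $O(n/(1+\phi^*))$. Hence $\|u\|_\infty\le1$, $\|u\|_2^2=O(n^2\log T)$ and $\langle\mathbf 1,u\rangle=n/2$. A window starting at phase $\phi$ has $\langle a,u\rangle=f(\phi)+1/2$.

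Cut each block $(iW,(i+1)W]$ at phase $\lfloor W/2\rfloor$. From each end toward that point, make further cuts at distances $\phi_0=0$ and $\phi_{j+1}=\phi_j+\max\{1,\lfloor\phi_j/n\rfloor\}$. This gives $O(n^2\log T)$ cells in total. A cell with phase $\phi$ strictly inside it has length between $2$ and $\phi^*/n$. Thus $\operatorname{dist}(a,E)\le2f(\phi)$, while $\mathbf 1\in E$. By (18), the pair $(u,\Sigma)$ is feasible at scale $1/2$, and hence at $\gamma_0$. Therefore $\Psi=\widetilde O(n^2)$.

**Corollary 2, lower bound.** For $n<8$, the claim follows from Theorem 1. Assume $n\ge8$, use (17), and put $q=W/s$. Let $a_t$ be the indicator of $(t,t+W]$.

Choose a block $i_1$ among the first $\lceil n/4\rceil$ and a block $i_2$ among the last $\lceil n/4\rceil$, each carrying at most $4\Psi/n$ of $\|u\|_2^2$. Every block is an audit, so any union of blocks has $u$-sum at most $\langle\mathbf 1,u\rangle\le\Psi$. For each audited phase $\phi$, windows tile $(i_1W+\phi,i_2W+\phi]$. This interval differs from a union of blocks only inside the two chosen blocks. Cauchy–Schwarz gives
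$$\sum_{i_1W\le t<i_2W,\ s\mid t}\langle a_t,u\rangle\le q\big(\Psi+4\sqrt{W\Psi/n}\big).\tag{20}$$

Let $\ell\le W$ be a positive multiple of $s$. Consider $b_t=a_{t+\ell}-a_t$ for the $M\ge nq/4$ multiples $t$ of $s$ in $[i_1W,(i_2-1)W)$. Each $b_t$ has $2\ell$ nonzero entries, all $\pm1$. Each coordinate occurs in at most $2\ell/s$ of these vectors. The Schur test gives
$$\sum_tb_tb_t^\top\preceq(4\ell^2/s)I.$$

If $r\le nW/(16\ell)$, then
$$\sum_t\operatorname{dist}(b_t,E)^2\ge2\ell M-4r\ell^2/s\ge\ell M.$$
Each distance is at most $\sqrt{2\ell}$, so the distances sum to at least $M\sqrt{\ell/2}$. The triangle inequality, (17) and (20) then give $n\sqrt\ell\le C(\Psi+\sqrt{W\Psi/n})$. If instead $r>nW/(16\ell)$, equation (17) gives $\Psi\ge cnW/\ell$. In either case,
$$\Psi\ge c\min\{nW/\ell,\ n\sqrt\ell,\ n^3\ell/W\}.$$

Put $k=\min\{n,q,W^{1/3}\}$ and take $\ell$ to be the largest multiple of $s$ not exceeding $W/k$. Then $W/(2k)\le\ell\le W/k$, and all three terms are at least $nk/2$. □
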